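# Optimal scenario trees under barycenter splitting: convergence rates and the value of path dependence in portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn, Parpas, and Rustem bracket the optimal value of a multi-period mean-variance problem by two scenario trees. They refine the trees by splitting simplices at their barycenters and search heuristically for the most accurate trees of a given size. We determine how accurate the best trees are. Consider $N\ge2$ assets and $H$ periods with independent bounded returns that have bounded densities. Under nondegeneracy conditions on the risk and on the optimal policy, the smallest gap attainable with $n$ nodes has exact order $n^{-\beta_H}$. The exponent is given by a recursion in the moment exponents of a random matrix product. If the partitions may not depend on the path, the exact order is $n^{-\beta_1/H}$, which is strictly worse for every $H\ge2$. As $N\to\infty$, the two exponents are asymptotic to $2/((H+1)N\log N)$ and $1/(HN\log N)$. For every $N\geq 2$, both are smaller than the exponent $2/(NH)$ attainable by edge splitting.

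**Key words.** portfolio optimization, stochastic programming, bounds, scenario trees, barycenter splitting, random matrix products

## 1 Introduction

A bounding scenario tree is useful only if it is small enough to be solved. The practical question is therefore how narrow a bracket on the optimal value can be obtained with a given number of nodes. Kuhn, Parpas, and Rustem [13] address this question for a benchmark-relative portfolio problem by a threshold accepting search over simplicial partitions. Their first refinement rule, *barycenter splitting*, joins the barycenter of a simplex to its vertices. This rule never shortens an edge, so their convergence theorem does not apply, and in their experiment the error levels off. They also use one partition for all nodes of a stage, leaving path-dependent partitions to future work.

In this article we ask what a perfect search would find. Let there be $N\ge2$ assets and $H$ periods with independent bounded returns that have bounded densities. Under the nondegeneracy conditions of Section 2, the smallest error attainable with $n$ nodes has the following order.

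| Refinement | Smallest error | Exponent as $N\to\infty$ |
|---|---|---|
| barycenter, uniform | $\asymp n^{-\varphi(1)/H}$ | $1/(HN\log N)$ |
| barycenter, path-independent | $\asymp n^{-\beta_1/H}$ | $1/(HN\log N)$ |
| barycenter, path-dependent | $\asymp n^{-\beta_H}$ | $2/((H+1)N\log N)$ |
| edge splitting | $O(n^{-2/(NH)})$ | $2/(NH)$ |

The numbers $\varphi(1)$ and $\beta_H$ depend only on $N$ and $H$. For $H\ge2$ the four exponents are strictly increasing.

Thus barycenter splitting does converge, but no search heuristic can give it the rate of edge splitting. More surprisingly, path dependence improves the *exponent*, even though the returns are independent. With many assets and periods it almost doubles the exponent. The reason is that barycenter splitting leaves many long thin cells of small probability. These cells must be refined, but they do not deserve large subtrees. An explicit rule exploits this and attains the optimal order without solving any stochastic program.

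The bounding trees considered here are due to Frauendorfer [8] and Kuhn [11, 12]. See also [14] and the survey [15]. The convergence theory used in [13] requires uniformly small cells. For a single period and freely placed points, the sharp rate of the underlying vertex approximation was found by Pagès and Wilbertz [18]. Pflug and Pichler [19] optimize stagewise branching numbers against an upper bound on the nested distance, while nodewise error decompositions guide the tree constructions in [3, 10]. Raïssouli and Dragomir [20] used uniform barycenter splitting to obtain convergent bounds on the mean of a convex function over a simplex, see also [17]. We know of no earlier exact rate for optimized barycenter splitting, and of no earlier result showing that path dependence changes the exponent of such bounds.

Several of our tools are borrowed. Random matrix products describe the classical barycentric subdivision of a triangle [1], see also [5]. Lemma 3.1 uses an explicit instance of the quasi-multiplicativity of irreducible matrix families [7]. Threshold rules for adaptive partitions go back to Birman and Solomjak [2], and Kesseböhmer and Niemann [9] express their order through the zero of a partition function. Our one-period exponent is of that kind. Charging a price for each leaf is standard in tree-structured coding [4].

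Section 2 states the model. Section 3 studies the cells of barycenter splitting, and Section 4 relates their geometry to the error. The optimal rates are derived in Section 5 and evaluated for large $N$ in Section 6. Section 7 verifies the assumptions for a family of markets with transaction costs.

## 2 Portfolio problem

We use the time-discretized model of [13, § 3], with returns truncated as in [13, § 6]. Decisions are taken at dates $h=0,\dots,H$, where $H\ge1$. The vectors of price relatives are $\xi_1,\dots,\xi_H\in\mathbb R^N$. We write $\xi^h=(\xi_1,\dots,\xi_h)$, $\mathcal F^h=\sigma(\xi^h)$ and $\mathcal F=\mathcal F^H$.

Throughout, $N\ge2$ and $m:=N+1$. The symbol $\odot$ denotes the componentwise product. Positive constants $c,C$ may change from line to line and may depend on the problem data, but never on a tree or a partition. We write $f\asymp g$ if $cg\le f\le Cg$.

The benchmark holdings are $w^*_h=w^*_0\odot\xi_1\odot\dots\odot\xi_h$, with $w_0^*>0$. If $w_h$ denotes the investor's holdings after trading, then $y_h:=w_h-w_h^*$ is the *active position*. For cost rates $c_b\ge0$ and $0\le c_s<1$, the admissible trades form the cone
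$$K:=\{b-s\;:\;b,s\in\mathbb R^N_+,\ (1+c_b)\mathbf 1\cdot b=(1-c_s)\mathbf 1\cdot s\}.$$
Put $\Pi:=\{1-c_s,1+c_b\}^N$ and $\psi(z):=\max_{\pi\in\Pi}\pi\cdot z$. Then $K=\{\psi\le0\}$ if $c_b+c_s>0$, and $K=\{\psi=0\}$ otherwise. A trade $z$ satisfies $\psi(z)=0$ unless it wastes money by buying and selling the same asset.

With the convention $\xi_0\odot y_{-1}=0$, the problem is to choose an adapted process $y$ so as to
$$\begin{aligned}
\text{minimize}\quad&J(y):=\sum_{h=0}^H\mathrm E\big(y_h^\top\Lambda_hy_h+(y_h-\mathrm Ey_h)^\top\Delta_h(y_h-\mathrm Ey_h)\big)\\
\text{s.t.}\quad&y_h-\xi_h\odot y_{h-1}\in K,\qquad y_h+w_h^*\ge0\qquad\text{a.s. for all }h,\\
&\mathrm E(\mathbf 1\cdot y_H)\ge r .
\end{aligned}\tag{$\mathcal P$}$$
Here $r$ is the required expected excess over the benchmark. Our standing assumptions are as follows.

**(C1)** The $\xi_h$ are independent. Each has a bounded density that vanishes outside a nondegenerate simplex $Z_h\subset(0,\infty)^N$.

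**(C2)** The $\Lambda_h$ are positive definite, the $\Delta_h$ are positive semidefinite, and $\mathcal P$ is feasible.

Thus $J(y)\asymp\|y\|^2:=\sum_h\mathrm E|y_h|^2$, and $\mathcal P$ has a unique solution $y^o$. For every $\sigma$-field $\mathcal G$,
$$J(y)=J(\mathrm E(y|\mathcal G))+J(y-\mathrm E(y|\mathcal G)).\tag{2.1}$$

Lower bounds on the error need a further condition, because for $r=0$ every tree gives the exact value $0$.

**(C3)** There are $\delta>0$, nonempty open sets $U_h\subset Z_h$ and vectors $\pi_h\in\Pi$ such that the density of $\xi_h$ is at least $\delta$ on $U_h$ and, almost surely on $\{\xi\in U_1\times\dots\times U_H\}$,
$$|y^o_{h-1}|\ge\delta,\qquad \pi_h\cdot(y^o_h-\xi_h\odot y^o_{h-1})=0\qquad(h=1,\dots,H).$$

In words, on some open set of scenarios the optimal policy differs from the benchmark, has a fixed pattern of purchases and sales, and wastes no money. Proposition 7.1 gives sufficient conditions on the data.

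We now recall the trees of [13, § 5]. Each node $\nu$ of depth $h-1<H$ carries a finite partition $\mathcal Z_\nu$ of $Z_h$ into simplices. Let $T_h$ be the simplex containing $\xi_h$ in the partition of the current node.

- In the *lower tree*, $\xi_h^l$ is the mean of $\xi_h$ conditioned to lie in $T_h$.
- In the *upper tree*, $\xi_h^u$ is a vertex of $T_h$, drawn with probabilities equal to the barycentric coordinates of $\xi_h$.

The nodes of depth $h$ are the values of $\xi^{l,h}$, respectively $\xi^{u,h}$, that have positive probability. The two trees may use different partitions. A tree is *path-independent* if $\mathcal Z_\nu$ depends only on the depth of $\nu$. Put $\mathcal F^l=\sigma(\xi^l)$ and $\mathcal F^u=\sigma(\xi^u)$. The construction has the following properties.

**(T1)** Given $\mathcal F^l$, the $\xi_h$ are independent with means $\xi^l_h$, and the law of $\xi^h$ depends only on $\xi^{l,h}$.

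**(T2)** We have $\mathrm E(\xi_h^u|\xi,\xi^{u,h-1})=\xi_h$. The law of $\xi^{u,h}$ given $\mathcal F$ depends only on $\xi^h$, and the law of $\xi^h$ given $\mathcal F^u$ depends only on $\xi^{u,h}$.

Replacing $\xi$ and its filtration by $\xi^l$ or $\xi^u$ gives problems $\mathcal P^l$ and $\mathcal P^u$. The *error* of the pair of trees is
$$\mathcal E:=\inf\mathcal P^u-\inf\mathcal P^l .$$

## 3 Barycenter splitting

Splitting a simplex with vertices $v_1,\dots,v_m$ produces $m$ children of equal volume. In the $i$th child, $v_i$ is replaced by the barycenter $\bar v$. The *cells* of a nondegenerate simplex $Z$ are $Z$ and its descendants. A *barycenter partition* is a finite partition of $Z$ into cells. We write $|T|:=\operatorname{vol}T/\operatorname{vol}Z$. In this section, constants may depend on $Z$.

For $a\in\mathbb R^N$, let $\omega_a(T):=\max_{x\in T}a\cdot x-\min_{x\in T}a\cdot x$. The vector $u=(a\cdot(v_j-\bar v))_{j\le m}$ lies in $V:=\{u\in\mathbb R^m:\mathbf 1\cdot u=0\}$, and
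$$|u|/\sqrt m\le\omega_a(T)\le\sqrt2\,|u|.\tag{3.1}$$
Passing to the $i$th child replaces $u$ by
$$A_iu:=u-u_if_i,\qquad f_i:=e_i-\mathbf 1/m .$$
On $V$ we have $A_i=I-f_if_i^\top$. This symmetric map has eigenvalue $1/m$ along $f_i$ and fixes the orthogonal complement. Moreover,
$$|A_iu|^2=|u|^2-(1+1/m)u_i^2.\tag{3.2}$$

Let $X$ be uniform in $Z$. The indices $i_1,i_2,\dots$ of the successive children containing $X$ are independent and uniform. Put $B_k:=A_{i_k}\cdots A_{i_1}$, acting on $V$, and define
$$\varphi(q):=-\lim_{k\to\infty}\frac1k\log_m\mathrm E\|B_k\|^{2q},\qquad0\le q\le1.\tag{3.3}$$
The limit exists by submultiplicativity. The first lemma identifies a sum that no adaptive choice of splits can change by more than a constant factor.

**Lemma 3.1.** *Uniformly over barycenter partitions $\mathcal Z$, unit vectors $a$ and $q\in[0,1]$,*
$$\sum_{T\in\mathcal Z}|T|^{1-\varphi(q)}\omega_a(T)^{2q}\asymp1\asymp\sum_{T\in\mathcal Z}|T|^{1-\varphi(q)}(\operatorname{diam}T)^{2q}.$$

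*Proof.* Let $u\in V$ be a unit vector, and put $\alpha_k:=\mathrm E\|B_k\|^{2q}$. Conjugation by a coordinate permutation $\sigma$ permutes the $A_i$. Hence $\mathrm E|B_k\sigma u|^{2q}$ does not depend on $\sigma$.

The average of $(\sigma u)(\sigma u)^\top$ over all $\sigma$ is $I/N$ on $V$. Averaging the inequality $|B_k\sigma u|^{2q}\ge\|B_k\|^{2q-2}|B_k\sigma u|^2$ therefore gives
$$\alpha_k/N\le\mathrm E|B_ku|^{2q}\le\alpha_k .$$
Apply the left inequality to a second, independent block of matrices and to the image of a top singular vector of the first block. This gives $\alpha_{k+l}\ge\alpha_k\alpha_l/N$. Since also $\alpha_{k+l}\le\alpha_k\alpha_l$, Fekete's lemma yields
$$1\le m^{k\varphi(q)}\alpha_k\le N,\qquad N^{-1}\le m^{k\varphi(q)}\mathrm E|B_ku|^{2q}\le N.\tag{3.4}$$

Let $\tau\le k$ be a stopping time. Condition on the first $\tau$ indices and apply (3.4) to the remaining $k-\tau$. Comparison with (3.4) for all $k$ indices gives
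$$N^{-2}\le\mathrm E\big(m^{\tau\varphi(q)}|B_\tau u|^{2q}\big)\le N^2.\tag{3.5}$$
The depth of the cell of $\mathcal Z$ containing $X$ is a bounded stopping time, and that cell has $|T|=m^{-\tau}$. The first assertion now follows from (3.1). The second follows from $\omega_a\le\operatorname{diam}\le\sum_i\omega_{e_i}$. □

By (3.4), the $k$th term in (3.3) determines $\varphi(q)$ to within $1/k$.

**Lemma 3.2.** *The function $\varphi$ is continuous, concave and nondecreasing, with*
$$\varphi(0)=0,\qquad\varphi(1)=-\log_m\big(1-m^{-1}-m^{-2}\big).$$
*On $(0,1]$, the ratio $\varphi(q)/q$ is strictly decreasing and smaller than $2/N$.*

*Proof.* Concavity follows from Hölder's inequality. Monotonicity and continuity follow from $m^{-k}\le\|B_k\|\le1$. Averaging (3.2) over $i$ gives $\varphi(1)$. Since $\|B_k\|^N\ge\det B_k=m^{-k}$, we have $\varphi(q)\le2q/N$. It remains to show that the ratio is strictly decreasing.

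Otherwise, concavity gives $\varphi(q)=\lambda q$ on some interval $[0,q_0]$, with $\lambda,q_0>0$. For a unit vector $u$, put $Y_k:=(m^{\lambda k}|B_ku|^2)^{q_0/2}$. Fix $R>1$, and let $\tau$ be the first exit time of $Y$ from $(1/R,R)$.

Every $x\in V$ has a coordinate with $x_i^2\le|x|^2/m$. For this $i$ and all $l$,
$$|A_i^lx|^2\ge|x|^2-x_i^2/|f_i|^2\ge(1-1/N)|x|^2\ge|x|^2/2 .$$
Consequently there is an $l$ such that, from any state, $Y$ exits within $l$ steps with probability at least $m^{-l}$. Thus $\tau<\infty$ almost surely. Applying (3.5) with $q_0/2$ and with $q_0$, we obtain
$$N^{-2}\le\mathrm EY_{\tau\wedge k}\le\frac{1+\mathrm EY_{\tau\wedge k}^2}R+R\,P(\tau>k)\le\frac{1+N^2}R+R\,P(\tau>k).$$
Letting $k\to\infty$ and then $R\to\infty$ gives a contradiction. □

For a barycenter partition $\mathcal Z$ and $0<\theta\le1$, define
$$D(\mathcal Z):=\sum_T|T|(\operatorname{diam}T)^2,\qquad W(\mathcal Z):=\min_{|a|=1}\sum_T|T|\,\omega_a(T)^2,\qquad S_\theta(\mathcal Z):=\sum_T|T|^{1-\theta}.$$
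The first two quantities will bound the error from above and below. The third will measure the cost of the subtrees. In particular, $S_1$ is the number of cells.

**Lemma 3.3.** *Fix $\theta\in(0,1]$, and let $q\in(0,1)$ be the unique solution of $\varphi(q)=(1-q)\theta$.*

*(i) Every barycenter partition satisfies $W^qS_\theta^{1-q}\ge c$. Hence $W+\varepsilon^\theta S_\theta\ge c\,\varepsilon^{\varphi(q)}$ for all $\varepsilon>0$.*

*(ii) Put $d(T):=\operatorname{diam}T/\operatorname{diam}Z$. Starting from $Z$, split every cell with*
$$d(T)^2>(\varepsilon/|T|)^\theta.\tag{3.6}$$
*For $0<\varepsilon<1$, the resulting partition satisfies $D+\varepsilon^\theta S_\theta\le C\varepsilon^{\varphi(q)}$, and all its cells have $|T|>\varepsilon/m$.*

*Proof.* We have
$$|T|^{1-\varphi(q)}\omega_a(T)^{2q}=\big(|T|\,\omega_a(T)^2\big)^q\big(|T|^{1-\theta}\big)^{1-q}.$$
Assertion (i) follows from Lemma 3.1, Hölder's inequality, and $x+y\ge x^qy^{1-q}$.

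In (ii), only cells with $|T|>\varepsilon$ are split. The procedure therefore stops, and the volume bound holds. Since $Z$ itself is split, each final cell has a parent satisfying (3.6). By (3.1) and $|A_iu|\ge|u|/m$, the diameters of a cell and its parent are comparable. Each final cell thus satisfies
$$d(T)^2\le(\varepsilon/|T|)^\theta\le Cd(T)^2 .$$
By Lemma 3.1,
$$D+\varepsilon^\theta S_\theta\le C\sum_T|T|(\varepsilon/|T|)^\theta\le C\sum_T|T|\,d(T)^{2q}(\varepsilon/|T|)^{\varphi(q)}\le C\varepsilon^{\varphi(q)}.\qquad\square$$

## 4 Error estimates

To move a policy from one return process to another, we express its trades as fractions of current holdings.

**Lemma 4.1.** *Let $w\ge0$, $z\in K$ and $w+z\ge0$. There is a nonnegative matrix $R$, measurable in $(w,z)$ and with column sums at most $1$, such that $Rw=w+z$ and $Rx-x\in K$ for all $x\ge0$.*

*Proof.* If the negative part $z^-$ vanishes, then $z=0$ and we take $R=I$. Otherwise put $t_j:=z_j^-/w_j\in[0,1]$, with $0/0=0$, and define
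$$Re_j:=e_j+t_j\Big(\frac{z^+}{\mathbf 1\cdot z^-}-e_j\Big).$$
Then $Rw=w+z$. Since $z\in K$, we have $(1+c_b)\mathbf 1\cdot z^+\le(1-c_s)\mathbf 1\cdot z^-$, with equality if both costs vanish. This bounds the column sums. By sublinearity of $\psi$, it also shows that $Re_j-e_j\in K$. □

Let $\mathcal D^l$ and $\mathcal D^u$ denote the *distortion* $\sum_{h=1}^H\mathrm E(\operatorname{diam}T_h)^2$ of the lower and upper tree.

**Proposition 4.2.** *Assume (C1) and (C2). For arbitrary simplicial partitions, $\mathcal P^l$ and $\mathcal P^u$ have solutions $y^l$ and $y^u$, and*
$$0\le\inf\mathcal P-\inf\mathcal P^l\le C\mathcal D^l,\qquad c\|y^u-y^o\|^2\le\inf\mathcal P^u-\inf\mathcal P\le C\mathcal D^u .$$

*Proof.* As in [13, Theorem 5.5], property (T1) and convexity of the constraints show that $\mathrm E(y^o|\mathcal F^l)$ is feasible in $\mathcal P^l$. Thus $y^l$ exists, and (2.1) gives the first inequality.

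Let $R_h$ be the matrices that Lemma 4.1 associates with the trades of $y^l$. Keep the decision at date $0$, set $w_h:=R_h(\xi_h\odot w_{h-1})$, and let $y:=w-w^*$. This policy is adapted and satisfies the pathwise constraints of $\mathcal P$. By (T1), $\mathrm E(y|\mathcal F^l)=y^l$, so it also satisfies the expectation constraint.

The $R_h$ and the returns are uniformly bounded. Induction therefore gives $|y_h-y_h^l|\le C\sum_{j\le h}|\xi_j-\xi_j^l|$. By (2.1),
$$\inf\mathcal P\le J(y)=J(y^l)+J(y-y^l)\le\inf\mathcal P^l+C\mathcal D^l .$$

Next, apply the matrices of $y^o$ to the returns $\xi^u$, and let $\tilde y$ be the resulting active position relative to the benchmark driven by $\xi^u$. By (T2), $\mathrm E(\tilde y|\mathcal F)=y^o$. The same estimate gives $J(\tilde y)\le J(y^o)+C\mathcal D^u$. The process $\mathrm E(\tilde y|\mathcal F^u)$ is adapted to the upper tree by (T2), and it is feasible in $\mathcal P^u$ by convexity. Its objective value is at most $J(\tilde y)$. This proves the existence of $y^u$ and the last inequality.

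Finally, $\hat y:=\mathrm E(y^u|\mathcal F)$ is feasible in $\mathcal P$ by (T2). Since $y^o$ minimizes a quadratic form over a convex set, $J(\hat y)\ge J(y^o)+J(\hat y-y^o)$. Two applications of (2.1) give
$$J(y^u)-J(y^o)\ge J(y^u-\hat y)+J(\hat y-y^o)=J(y^u-y^o).\qquad\square$$

Now assume (C3). Since $\varphi(1)>0$, the cells containing almost any point of $Z_h$ shrink to that point. We can therefore fix a cell $Q_h\subset U_h$.

A barycenter partition $\mathcal Z$ of $Z_h$ induces a barycenter partition $\mathcal Z'$ of $Q_h$. It consists of the cells of $\mathcal Z$ inside $Q_h$, or of $Q_h$ alone if a cell of $\mathcal Z$ strictly contains $Q_h$. Volumes in $\mathcal Z'$ are taken relative to $Q_h$. Let $P'$ be the law of $(\xi,\xi^u)$ when the $\xi_h$ are independent and uniform on the $Q_h$, with the rule for drawing vertices unchanged.

**Lemma 4.3.** *Assume (C1)–(C3), and let the upper tree use barycenter partitions. Then*
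$$\mathcal E\ge c\sum_\nu P'(\nu)\,W(\mathcal Z'_\nu),\tag{4.1}$$
*where $\nu$ runs over the nonterminal nodes of the upper tree. If $P'(\nu)>0$, the positive transition probabilities $p_v$ from $\nu$ under $P'$ satisfy*
$$\sum_vp_v^{1-\theta}\ge m^{-2}S_\theta(\mathcal Z'_\nu),\qquad0<\theta\le1.\tag{4.2}$$

*Proof.* By (C3), $P\ge cP'$. Put $a_h:=\pi_h\odot y^o_{h-1}$. Under $P'$ we have $|a_h|\ge(1-c_s)\delta$ and $\pi_h\cdot y_h^o=a_h\cdot\xi_h$. Proposition 4.2 thus gives
$$\mathcal E\ge c\sum_{h=1}^H\mathrm E'\big(\pi_h\cdot y_h^u-a_h\cdot\xi_h\big)^2 .$$

Condition on $(\xi^{h-1},\xi^{u,h-1})$. This fixes $a_h$ and the node $\nu$, while $\xi_h$ remains uniform on $Q_h$. The number $\pi_h\cdot y_h^u$ depends only on the vertex $v=\xi_h^u$. For any simplex $T$ with barycentric coordinates $\lambda_v$, and any numbers $t_v$,
$$\sum_v\int_T\lambda_v(x)(t_v-a\cdot x)^2\,dx\ge c\operatorname{vol}(T)\,\omega_a(T)^2 .$$
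Indeed, on a reference simplex the minimum over the $t_v$ is a positive definite quadratic form in $a$, and the inequality is affinely invariant. The same argument applies when $T=Q_h$ and the $\lambda_v$ belong to one of the finitely many cells strictly containing $Q_h$. Summation proves (4.1).

Inequality (4.2) is clear if $\mathcal Z'_\nu=\{Q_h\}$. Otherwise, assign to each $T\in\mathcal Z'_\nu$ the barycenter $v$ of its parent. This point is a vertex of $T$, so $p_v\ge|T|/m$. Distinct cells have distinct barycenters, so each $v$ is assigned at most $m$ times. This proves (4.2). □

## 5 Optimal scenario trees

Set $\theta_0:=1$. For $h\ge1$, define $q_h\in(0,1)$, $\theta_h$ and $\beta_h$ by
$$\theta_h=\varphi(q_h)=(1-q_h)\theta_{h-1},\qquad\beta_h:=\frac{\theta_h}{1-\theta_h}.\tag{5.1}$$
Since $1/\theta_h-1/\theta_{h-1}=q_h/\varphi(q_h)$, we have
$$\frac1{\beta_H}=\sum_{h=1}^H\frac{q_h}{\varphi(q_h)}.\tag{5.2}$$

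Let $\mathcal E_{\rm dep}(n)$ be the infimum of the error over all pairs of trees that use barycenter partitions and have at most $n$ nodes each. Let $\mathcal E_{\rm ind}(n)$ be the infimum over path-independent pairs. Let $\mathcal E_{\rm uni}(n)$ be the infimum when all cells used in a tree have the same depth. This is the naive refinement of [13].

**Theorem 5.1.** *Let $N\ge2$ and assume (C1)–(C3). As $n\to\infty$,*
$$\mathcal E_{\rm uni}(n)\asymp n^{-\varphi(1)/H},\qquad\mathcal E_{\rm ind}(n)\asymp n^{-\beta_1/H},\qquad\mathcal E_{\rm dep}(n)\asymp n^{-\beta_H}.$$
*The upper bounds do not require (C3). For $H\ge2$,*
$$\frac{\varphi(1)}H<\frac{\beta_1}H<\beta_H<\frac2{NH}.\tag{5.3}$$
*For $H=1$, the same holds with equality in the middle.*

*Proof.* The $\theta_h$ are strictly decreasing. Since $\varphi(q)/(1-q)$ is strictly increasing, the $q_h$ are strictly decreasing as well. Thus (5.3) follows from (5.2) and Lemma 3.2.

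*Upper bound for path-dependent trees.* Fix $\varepsilon>0$ and build either tree from the root as follows.

> At a node of probability $p$ with $j\ge1$ periods remaining, split according to (3.6), with $\theta=\theta_{j-1}$ and with $\varepsilon/p$ in place of $\varepsilon$.

For the tree built in this way over the last $j$ periods, let $M_j(\varepsilon)$ be its distortion plus $\varepsilon$ times its number of leaves. We claim that
$$M_j(\varepsilon)\le C(\varepsilon^{\theta_j}+\varepsilon)\qquad\text{for all }\varepsilon>0.\tag{5.4}$$
For $j=0$ we have $M_0(\varepsilon)=\varepsilon$. For $\varepsilon\ge1$ no cell is ever split, so the claim is clear.

Let $j\ge1$, $\varepsilon<1$ and $\theta=\theta_{j-1}$. Denote the root partition by $\mathcal Z$ and the probabilities of the root's children by $p_v$. The density is bounded and $t\mapsto t^{1-\theta}$ is subadditive. Hence $\sum_vp_v^{1-\theta}\le CS_\theta(\mathcal Z)$ for either tree. There are at most $mS_1(\mathcal Z)$ children, and $\varepsilon S_1\le m\varepsilon^\theta S_\theta$ because all cells have $|T|>\varepsilon/m$. By induction and Lemma 3.3(ii),
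$$M_j(\varepsilon)\le CD(\mathcal Z)+\sum_vp_vM_{j-1}(\varepsilon/p_v)\le C\big(D(\mathcal Z)+\varepsilon^\theta S_\theta(\mathcal Z)\big)\le C\varepsilon^{\theta_j}.$$
This proves (5.4).

For $\varepsilon<1$, each tree therefore has distortion at most $C\varepsilon^{\theta_H}$ and at most $C\varepsilon^{\theta_H-1}$ nodes. Choose $\varepsilon$ so that the latter bound equals $n$, and apply Proposition 4.2.

*Lower bound for path-dependent trees.* Take any upper tree and discard the nodes with $P'(\nu)=0$. For a node $\nu$, put
$$L_\nu(\varepsilon):=\sum_{\nu'}P'(\nu'|\nu)\,W(\mathcal Z'_{\nu'})+\varepsilon\,\ell_\nu .$$
The sum runs over the nonterminal nodes of the subtree rooted at $\nu$, and $\ell_\nu$ is its number of leaves. We claim that $L_\nu(\varepsilon)\ge c\varepsilon^{\theta_j}$ for all $\varepsilon>0$ when $j$ periods remain.

This is clear for $j=0$. For $j\ge1$ and $\theta=\theta_{j-1}$, induction, (4.2) and Lemma 3.3(i) give
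$$L_\nu(\varepsilon)=W(\mathcal Z'_\nu)+\sum_vp_vL_{(\nu,v)}(\varepsilon/p_v)\ge c\big(W(\mathcal Z'_\nu)+\varepsilon^\theta S_\theta(\mathcal Z'_\nu)\big)\ge c\varepsilon^{\theta_j}.$$
At the root, (4.1) now yields $C\mathcal E+\varepsilon n\ge c\varepsilon^{\theta_H}$. Choosing $\varepsilon$ with $\varepsilon n=c\varepsilon^{\theta_H}/2$ gives $\mathcal E\ge cn^{-\beta_H}$.

*Path-independent trees.* In every period use the partition of Lemma 3.3(ii) with $\theta=1$. The distortion is at most $C\varepsilon^{\theta_1}$, and there are at most $C\varepsilon^{H(\theta_1-1)}$ nodes. This gives the upper bound.

Conversely, by (4.2) a path-independent upper tree has at least $c\prod_hS_1(\mathcal Z'_h)$ leaves. Some period $h$ therefore has $S_1(\mathcal Z'_h)\le Cn^{1/H}$. Since $(1-q_1)/q_1=\beta_1$, inequality (4.1) and Lemma 3.3(i) give
$$\mathcal E\ge cW(\mathcal Z'_h)\ge cS_1(\mathcal Z'_h)^{-\beta_1}\ge cn^{-\beta_1/H}.\tag{5.5}$$

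*Uniform trees.* If all cells have the same depth, Lemma 3.1 with $q=1$ gives $D\asymp W\asymp S_1^{-\varphi(1)}$. The preceding argument then applies with $\varphi(1)$ in place of $\beta_1$. □

The search in [13] favors refinement of early periods. For barycenter splitting, the optimal rate forces such an imbalance at the root.

**Corollary 5.2.** *Assume (C1)–(C3) and $H\ge2$. In any sequence of pairs of barycenter trees with at most $n$ nodes and error $O(n^{-\beta_H})$, the root of the upper tree has at least $cn^{\beta_H/\beta_1}$ children. This exceeds the balanced branching factor $n^{1/H}$ by a power of $n$.*

*Proof.* The first two inequalities in (5.5) hold at the root of every upper tree. Combine them with (4.2) for $\theta=1$, and use (5.3). □

For comparison, Maubach's edge bisection rule [16], transported affinely to $Z_h$, gives $2^{kN}$ simplices of diameter $O(2^{-k})$ after $kN$ rounds. Under (C1) and (C2), Proposition 4.2 shows that the resulting path-independent trees have error $O(n^{-2/(NH)})$. If (C3) also holds, no sequence of barycenter trees attains this order.

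## 6 Many assets

We now evaluate $\varphi$ for large $m$. In this section all implied constants are absolute, and $\eta_m:=\log\log m/\log m$.

**Lemma 6.1.** $(m\log m)\,\varphi(1/2)\ge1-O(\eta_m)$.

*Proof.* Let $u_k=B_ku_0$ with $|u_0|=1$, and let $G_i$ be the map that sets coordinate $i$ to zero. Then
$$u_k=G_{i_k}u_{k-1}+s_k\mathbf 1,\qquad s_k:=(u_{k-1})_{i_k}/m .$$
The $s_k$ are martingale differences with conditional variance $|u_{k-1}|^2/m^3$.

Group the steps into blocks of length $m$, and put $x_b:=\mathrm E|u_{bm}|$. We can write
$$u_{bm}=\Gamma_bu_{(b-1)m}+\rho_b,$$
where $\Gamma_b$ is the product of the $G_{i_k}$ in block $b$. Each coordinate of $\rho_b$ is a sum of the $s_k$ over a final segment of that block. Since $|u_k|$ is nonincreasing, Doob's $L^2$ inequality, applied conditionally on the earlier blocks, gives
$$\mathrm E\|\rho_b\|_\infty\le4x_{b-1}/m .$$

Let $n_l$ be the number of indices not drawn during $l$ blocks. Then $\mathrm En_l\le me^{-l}$. Since $n_l$ is an integer, Jensen's inequality gives
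$$\mathrm E\sqrt{n_l}\le\mathrm En_l^\gamma\le(me^{-l})^\gamma\qquad(1/2\le\gamma\le1).$$
Unroll the recursion and use that later blocks are independent of $\rho_j$. We obtain
$$x_b\le(me^{-b})^\gamma+\frac4m\sum_{j=1}^b\big(me^{-(b-j)}\big)^\gamma x_{j-1}.$$
By induction, $e^{\gamma b}x_b\le m^\gamma(1+4em^{\gamma-1})^b$. With (3.4), this yields
$$(m\log m)\,\varphi(1/2)\ge\gamma-4em^{\gamma-1}.$$
Take $\gamma=1-\eta_m$, so that $m^{\gamma-1}=1/\log m$. □

**Lemma 6.2.** *Uniformly in $q\in(0,1]$, we have $(m\log m)\,\varphi(q)\le2q\,(1+O(\eta_m))$.*

*Proof.* Fix a unit vector $a$. Consider the values of $a\cdot x$ at the vertices of the depth-$k$ cell containing $X$. Their range $\omega_k$ is nonincreasing in $k$.

Put $g:=\lfloor m/4\rfloor$. Let $t_k$ be the $2g$th smallest value, and let $I_k$ be the difference between the $3g$th and the $g$th smallest values. At most $g$ values change in $g$ steps, so
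$$|t_{k+g}-t_k|\le I_k .$$

Let $L=sg$ be the largest multiple of $g$ not exceeding $m(\log m-2\log\log m)$. For large $m$ we have $s\le5\log m$. If one of the $g$ lowest and one of the $g$ highest vertices at time $k$ survive the next $L$ steps, then $\omega_{k+L}\ge I_k$.

The occupancy numbers of independent draws are negatively associated [6]. Hence $g$ given indices are all drawn within $L$ steps with probability at most
$$\big(1-(1-1/m)^L\big)^g\le e^{-(\log m)^2/10}$$
for large $m$. Outside an event of probability at most $2se^{-(\log m)^2/10}$, we therefore have
$$I_{k+jg}\le\omega_{k+jg+L}\le\omega_{k+L}\qquad(0\le j<s).$$
Together with $|a\cdot X-t_{k+L}|\le\omega_{k+L}$, this gives
$$|a\cdot X-t_k|\le(s+1)\,\omega_{k+L}.$$
On the exceptional event we use $|a\cdot X-t_k|\le\omega_k\le m^{L+1}\omega_{k+L}$, which follows from (3.1) and $|A_iu|\ge|u|/m$. Uniformly in $k$,
$$\mathrm E\log|a\cdot X-t_k|\le\mathrm E\log\omega_{k+L}+\log\log m+O(1).\tag{6.1}$$

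Given its depth-$k$ cell, $X$ is uniform in that cell. The cell contains the cones from any section orthogonal to $a$ to its two extreme vertices. Thus the conditional density of $a\cdot X$ is at most $N/\omega_k$. It follows that
$$\mathrm E\log|a\cdot X-t_k|\ge\mathrm E\log\omega_k-\log(2N)-1.\tag{6.2}$$

By (6.1) and (6.2), $\mathrm E\log\omega_k$ decreases by at most $\log m+\log\log m+O(1)$ in $L$ steps. This is an average of at most $(1+O(\eta_m))/m$ per step. The claim follows from $\mathrm E\omega_k^{2q}\ge\exp(2q\,\mathrm E\log\omega_k)$, (3.1) and (3.4). □

**Theorem 6.3.** *As $N\to\infty$, uniformly in $q\in(0,1]$ and $H\ge1$,*
$$\varphi(q)=\frac{\min\{2q,1\}}{N\log N}\,(1+O(\eta_m)),\qquad\beta_H=\frac2{(H+1)N\log N}\,(1+O(\eta_m)).$$
*In particular, the ratio of the path-dependent exponent $\beta_H$ to the path-independent exponent $\beta_1/H$ tends to $2H/(H+1)$.*

*Proof.* Lemma 3.2 gives
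$$\min\{2q,1\}\,\varphi(1/2)\le\varphi(q)\le\varphi(1)=\frac{1+O(1/m)}{m\log m}.$$
With Lemmas 6.1 and 6.2, this proves the first formula. Equivalently,
$$q/\varphi(q)=\max\{1/2,q\}\,N\log N\,(1+O(\eta_m)).$$

We have $q_1=1-\theta_1=1-O(1/m)$. If $q_2\ge1/2$, then (5.1) would give $\varphi(1/2)\le\theta_1/2\le\varphi(1)/2$, which is false for large $m$. Hence $q_h<1/2$ for all $h\ge2$. Up to a factor $1+O(\eta_m)$, the first term of (5.2) is $N\log N$ and every other term is half of that. □

Theorem 6.3 concerns the exponents only. The constants in Theorem 5.1 depend on $N$, $H$ and the market.

## 7 Case study

We first verify (C3) for markets in which the expected returns per period are close to each other, but far enough apart to pay for trading. Put $\mu_h:=\mathrm E\xi_h$ and $\chi:=(1+c_b)/(1-c_s)$.

**Proposition 7.1.** *For each $\kappa\ge1$ there is $\eta=\eta(\kappa,N,H)>0$ with the following property. Suppose that*

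- *(C1) holds with $Z_h\subset[1/\kappa,\kappa]^N$, and each density is bounded away from zero on some open set;*
- *the eigenvalues of $\Lambda_h$ lie in $[1/\kappa,\kappa]$, and those of $\Delta_h$ lie in $[0,\kappa]$;*
- *the components of each $\mu_h$ differ by at most $\eta$, and two components of $\mu_1$ have a ratio greater than $\chi^2$.*

*Then (C2) and (C3) hold for all sufficiently small $r>0$.*

*Proof.* Let $y$ minimize $J(y)-\mathrm E(\mathbf 1\cdot y_H)$ over square-integrable adapted processes, subject only to $z_h:=y_h-\xi_h\odot y_{h-1}\in K$. Scaling shows that $2J(y)=\mathrm E(\mathbf 1\cdot y_H)$. Since a mean minimizes quadratic deviation, $y$ also minimizes $\mathrm E\sum_hg_h(y_h)$, where
$$g_h(x):=x^\top\Lambda_hx+(x-\bar y_h)^\top\Delta_h(x-\bar y_h)-1_{\{h=H\}}\mathbf 1\cdot x$$
and $\bar y_h:=\mathrm Ey_h$ is held fixed.

Dynamic programming gives $y_h=\Phi_h(\xi_h\odot y_{h-1})$, where $\Phi_h(x)$ minimizes a finite strongly convex function over $x+K$. Thus $\Phi_h$ is continuous, and $y$ is a bounded continuous function of $\xi$.

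We next show that $y$ is uniformly small. The constants here depend only on $\kappa,N,H$. Since $\mathbf 1\cdot z\le0$ on $K$, every continuation $y'$ from a pre-trade position $x$ satisfies
$$\mathrm E(\mathbf 1\cdot y'_H)\le C|x|+C\eta\|y'\|.$$
Taking $y'=y$ and $x=0$ gives $|\bar y_h|\le\|y\|\le C\eta$. For $|x|\le1$ and $\eta\le1$, compare the optimal continuation $y'$ with never trading. This gives
$$\|y'\|^2/\kappa-C|x|-C\eta\|y'\|\le C(|x|+\eta)^2+C|x|.$$
Hence $|\Phi_h(x)|\le C(|x|^{1/2}+\eta)$. By induction, $\sup|y_h|\to0$ as $\eta\to0$.

Define the shadow prices
$$p_h:=-\mathrm E\Big(\sum_{j\ge h}\nabla g_j(y_j)\odot\xi_{h+1}\odot\dots\odot\xi_j\;\Big|\;\mathcal F^h\Big).$$
Adding a position $z$ at date $h$ and holding it to the end lowers the objective at rate $p_h\cdot z$. For small $\eta$, the vector $p_h$ is uniformly close to $\mu_{h+1}\odot\dots\odot\mu_H$ and is therefore positive. Optimality now has two consequences.

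First, $\psi(z_h)=0$ almost surely, since otherwise a small amount of some asset could be added on an event of positive probability. Second, $p_h\cdot z\le0$ for all $z\in K$, so any two components of $p_h$ have ratio at most $\chi$.

If $y_0=0$, then $p_1$ is deterministic and $p_0=\mu_1\odot p_1$. All ratios of components of $\mu_1$ would then be at most $\chi^2$, contrary to assumption. Thus $y_0\ne0$. If $y_{h-1}\ne0$, then $y_h=0$ forces $\psi(-\xi_h\odot y_{h-1})=0$, which confines $\xi_h$ to finitely many hyperplanes. Hence all $y_h$ are nonzero almost surely.

By continuity, there is an open box of scenarios on which the densities and all $|y_h|$ are bounded away from zero and all $\psi(z_h)$ vanish. This box is covered by the finitely many closed sets $\{\pi_h\cdot z_h=0\text{ for all }h\geq1\}$ with $\pi_h\in\Pi$. One of these sets contains a smaller open box $U_1\times\dots\times U_H$.

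Finally, for small $t>0$ the process $ty$ satisfies the no-short-sales constraints. By homogeneity it solves $\mathcal P$ with $r=2tJ(y)>0$. This proves (C2) and (C3). □

The experiment in [13] has three assets and three decision stages, that is, $N=3$ and $H=2$. Here
$$\varphi(1)=\log_4(16/11)\approx0.270,\qquad\beta_1\le\frac{\varphi(1)}{1-\varphi(1)}<0.371 .$$
Under (C1)–(C3), naive refinement has exponent about $0.135$. No search over path-independent barycenter partitions can raise it to $0.186$, whereas suitable edge splitting attains $1/3$. These asymptotic statements do not predict the errors of the small trees used in [13]. They do show that, under our assumptions, barycenter splitting has no positive error floor as the node budget grows.
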